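\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{T}{Theorem}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{C}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Returning speed beyond polynomial weights]{The returning speed of the repair shop chain beyond polynomial weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\tau$ be the first returning time to $0$ of the repair shop chain with arrival law $\{a_k\}$, and let $R_1$ be the radius of convergence of its generating function. For positive recurrent chains with $E(R_1^\tau\tau)<\infty$, Zhang, Zhao and Wang decided when $E(R_1^\tau f(\tau))$ is finite for certain weights $f$ of polynomial growth. We treat $f(n)=ne^{g(n)}$, where $g$ is concave, $g(t)\to\infty$ and $g(t)=o(t)$. We give a series in the $a_k$ whose convergence is sufficient, and is also necessary under a mild smoothness condition on $g$. No regularity of $\{a_k\}$ is assumed, and the criterion holds for the ladder epoch of any random walk with finite negative mean. For null recurrent chains we give a criterion for all nondecreasing doubling weights.
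\end{abstract}
\maketitle

\section{Introduction}
Let $\xi_1,\xi_2,\dots$ be independent with $P(\xi_n=k)=a_k$ for $k\ge0$, where $a_0>0$ and $a_0+a_1<1$. The repair shop chain is defined by
$$X_0=0,\qquad X_n=(X_{n-1}-1)^++\xi_n .$$
Put $\tau=\inf\{n\ge1:X_n=0\}$, $\mu=\sum ka_k$ and $G(s)=\sum a_ks^k$, and let $R$ be the radius of convergence of $G$. We consider the two recurrent cases, $\mu=1$ (null) and $\mu<1$ (positive).

Zhang, Zhao and Wang \cite{ZZW} measured the returning speed by weighted moments of $\tau$. Suppose that $\mu<1$ and
\begin{equation}\label{sub}
R<\infty,\qquad RG'(R)<G(R)<\infty,
\end{equation}
which is automatic if $R=1$. Then $R_1=R/G(R)$ is the radius of convergence of $E(s^\tau)$. By \cite[Theorem 5.3]{ZZW},
\begin{equation}\label{old}
E(R_1^\tau f(\tau))<\infty\quad\Longleftrightarrow\quad\sum_k a_kR^kf(k)<\infty
\end{equation}
for $f(n)=n^\alpha$ with $\alpha>1$. The same holds for $f(n)=n^jw(n)$, where $j\ge1$ is the order of the last finite integer moment and $w$ is increasing, concave and sublinear. This leaves open all speeds between polynomial and exponential. When is $E(R_1^\tau e^{\tau^\beta})$ finite, or $E(R_1^\tau e^{\tau/\log(1+\tau)})$? Is the answer still determined by the mean and the tail of $\{a_k\}$?

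Theorem \ref{t4} answers the first question. For $R=1$, and for every regular $g$ in the class $\mathcal G$ defined below, it reads
$$E(\tau e^{g(\tau)})<\infty\ \Longleftrightarrow\
\sum_{k\ge2}ka_k\,\inf_{s\ge1}\,\sup_{t\ge0}\ e^{g(t)}s^{k-1-t}\Big(\sum_ja_js^{j\wedge k}\Big)^t<\infty .$$
The implication from right to left does not need regularity. The theorem contains \eqref{old}. It also answers the second question negatively: in Example \ref{ex}, a change of $a_0,a_1,a_2$ that preserves $\mu$ turns a finite moment into an infinite one.

In \S2 we prove the criterion for all random walks with finite negative mean and compare it with earlier work. In \S3, which is independent of \S2, we treat $\mu=1$ and pass from the concave weights of \cite[Corollary 3.1]{ZZW} to all nondecreasing doubling weights. In \S4 we treat $\mu<1$.

We write $u\asymp v$ if $u/v$ lies between two positive constants, and $C$ denotes a constant that may change from line to line. Let $\mathcal G$ be the class of concave, continuously differentiable $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$, $g(t)\to\infty$ and $g(t)/t\to0$ as $t\to\infty$. Such a $g$ is subadditive, and $g'>0$. Put
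\begin{gather*}
g^*(\theta)=\sup_{t\ge0}\,[g(t)-\theta t],\qquad \gamma(t)=g(t)-tg'(t)=g^*(g'(t))\ge0,\\
d(t)=\min\{tg'(t),\gamma(t)\},\qquad D(s,t)=g(t)+g'(t)(s-t)-g(s)\ge0 .
\end{gather*}
We call $g$ \emph{regular} if there is a constant $K$ such that
\begin{equation}\label{reg}
D(s,t)\le K\Big(1+d(t)\frac{(s-t)^2}{t^2}\Big)\qquad\text{for } t>0,\ |s-t|\le t/2 .
\end{equation}
Only large $t$ matter here. Either of the following conditions is sufficient.
\begin{itemize}
\item[(a)] $tg'(t)$ is bounded. Indeed, $D(s,t)\le (t/2)g'(t/2)$.
\item[(b)] For large $t$, $g$ is $C^2$ and $|g''(s)|\asymp|g''(t)|$ uniformly in $s\in[t/2,2t]$. Indeed, $g'(t)\ge\int_t^{2t}|g''(s)|\,ds$ and $\gamma(t)\ge\int_{t/2}^ts|g''(s)|\,ds$, so $t^2|g''(t)|\le Cd(t)$.
\end{itemize}
After a change on a bounded interval and the addition of a constant, (b) covers $(\log t)^p$ for $p\ge1$, $ct^\beta+\alpha\log t$ for $c>0$ and $0<\beta<1$, $t/\log t$ and $t/\log\log t$. Regularity does not restrict growth. Any $g\in\mathcal G$ equals $\int(t\wedge r)\,\nu(dr)$ with $\nu=-dg'$, and the function $\int\frac{2rt}{r+t}\,\nu(dr)$ satisfies (b) and lies between $g$ and $2g$.

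\section{General results for random walks}
Let $Y,Y_1,Y_2,\dots$ be independent and identically distributed real random variables with $E|Y|<\infty$, $EY=-m<0$ and $P(Y>0)>0$. Let $S_0=0$ and $S_n=Y_1+\dots+Y_n$. In this section
$$T_y=\inf\{n\ge1:S_n<-y\}\quad(y\ge0),\qquad\tau=T_0,\qquad \ell=\sup\{n\ge0:S_n\ge0\}.$$
For $Y_n=\xi_n-1$ this is the $\tau$ of \S1. The weak ladder epoch $\inf\{n\ge1:S_n\le0\}$ is at most $\tau$, and on $\{Y_1>0\}$ it exceeds a copy of $\tau$ that is independent of $Y_1$. So the results below apply to it as well.

For $\alpha>1$, the conditions $E\tau^\alpha<\infty$, $E\ell^{\alpha-1}<\infty$ and $E(Y^+)^\alpha<\infty$ are equivalent; see \cite{G,J}. Exponential moments are characterized in \cite{IM}. For weights in between, the general results known to us are sufficient conditions. Foss and Sapozhnikov \cite{FS} give such conditions for the busy period. For heavy-tailed $Y$, Foss and Prasolov \cite{FP} show that $Ee^{g(Y^+)}<\infty$ implies $Ee^{(1-\varepsilon)g((1-\varepsilon)m\tau)}<\infty$ for $0<\varepsilon<1$, under hypotheses on $g$ that exclude $t/\log t$. They also discuss whether $\varepsilon$ can be removed.

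For sufficiently regular tails of $Y$, Denisov and Shneer \cite{DS} find the asymptotics of $P(\tau>n)$. Their formula involves the Cram\'er series for Weibull-type tails beyond the square-root threshold of \cite{AKS,JM}. The correction terms in Corollary \ref{c2} reflect this known phenomenon. The new point here is a necessary and sufficient condition that is valid for an arbitrary law of $Y$. The method of truncating the steps and then tilting them is classical; see \cite{N}.

For $x>0$ and $\lambda\ge0$ let $\Lambda_x(\lambda)=\log Ee^{\lambda(Y\wedge x)}$, and for $g\in\mathcal G$ let
\begin{equation}\label{h}
h(x)=\inf_{\lambda\ge0}\,\sup_{t\ge0}\,[g(t)+\lambda x+t\Lambda_x(\lambda)]
=\inf_{\lambda\ge0}\,[\lambda x+g^*(-\Lambda_x(\lambda))].
\end{equation}
The last bracket is lower semicontinuous in $\lambda$ and is at least $\lambda x$. It is finite exactly when $\Lambda_x(\lambda)<0$, which holds for small $\lambda>0$. So the infimum is attained at some $\lambda>0$. The function $h$ is finite, nonnegative and nondecreasing.

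\begin{T}\label{t2}
Let $g\in\mathcal G$, and consider the conditions
\begin{itemize}
\item[(i)] $E(\tau e^{g(\tau)})<\infty$;
\item[(ii)] $E(e^{g(\ell)})<\infty$;
\item[(iii)] $E(Ye^{h(Y)};Y>0)<\infty$.
\end{itemize}
Then (i) and (ii) are equivalent, and (iii) implies both. If $g$ is regular, all three are equivalent.
\end{T}

\begin{proof}
The proof uses Lemmas \ref{l2}--\ref{l4}, which are proved after it.

\emph{Step 1: (i) and (ii) are equivalent.} Let $\Gamma_n=\{S_n\ge0>S_{n+1}\}$ and $q=P(S_n<0\text{ for all }n\ge1)$. By time reversal, $qP(\tau>j)$ is the probability that the walk attains its overall maximum for the last time at $j$. That time is at most $\ell<\infty$. Hence $q>0$ and
$$q\sum_{j\ge0} e^{g(j)}P(\tau>j)\le Ee^{g(\ell)} .$$
Also $qP(\Gamma_n)\le P(\ell=n)\le P(\Gamma_n)$. Since $g$ is subadditive, it suffices to prove
\begin{equation}\label{cyc}
P(\Gamma_n)\le(n+1)P(\tau=n+1)\le\sum_{j=0}^nP(\tau>j)P(\Gamma_{n-j}).
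\end{equation}
On $\Gamma_n$, shift the first $n$ steps cyclically so that they start at a minimum of $S_0,\dots,S_n$. The new path has $\tau=n+1$, and each shift preserves the law. This gives the first inequality. For the second, we use the Sparre Andersen identity \cite[XII.7]{F},
$$1-Es^\tau=\exp\Big(-\sum_{n\ge1}\frac{s^n}nP(S_n<0)\Big),\qquad0\le s<1 .$$
Differentiation gives
$$E(\tau s^\tau)=\sum_{j\ge0}s^jP(\tau>j)\cdot\sum_{n\ge1}s^n[P(S_n<0)-P(S_{n-1}<0)].$$
The bracket is at most $P(\Gamma_{n-1})$, and comparing coefficients proves \eqref{cyc}.

\emph{Step 2: reduction to heavy tails.} Suppose that $Ee^{\lambda Y}<\infty$ for some $\lambda>0$. Then $\theta=-\log Ee^{\lambda Y}>0$ for all small $\lambda>0$. We have $P(\tau>n)\le e^{-\theta n}$ and $h(x)\le\lambda x+g^*(\theta)$, so (i) and (iii) both hold. From here to the end of Lemma \ref{l4} we therefore assume that $Ee^{\lambda Y}=\infty$ for all $\lambda>0$.

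Call a nondecreasing function $H:(0,\infty)\to[2,\infty)$ \emph{admissible} if $E(Ye^{H(Y)};Y>0)<\infty$. For such an $H$ put
$$\kappa(x)=\inf_{0<z\le x}\frac{H(z)}z .$$
The function $\kappa$ is positive and nonincreasing. It tends to $0$, since otherwise $Y^+$ would have an exponential moment. For a given $x$, let $\bar P$ and $\bar E$ refer to the walk whose steps have the law of $Y\wedge x$.

\emph{Step 3: (iii) implies (i).} The function $H=h+2$ is admissible. By Lemma \ref{l2}, $h(x)\le\kappa(x)x$ for large $x$, so the minimizer in \eqref{h} lies in $(0,\kappa(x)]$. Let $f(n)=ne^{g(n)}$ and
\begin{equation}\label{A}
A(x)=\sum_{j\ge0}\bar E\big(f(j+1+T'_{S_j+x});\tau>j\big),
\end{equation}
where $T'$ refers to an independent copy of the truncated walk. By Lemma \ref{l3}, there is $x_1>0$ such that $A(x)\le Cxe^{h(x)}$ for $x>x_1$.

Let $Y^*=\max_{i\le\tau}Y_i$. On $\{Y^*\le x_1\}$, $\tau$ equals the ladder epoch of the walk with steps $Y_i\wedge x_1$, which has an exponential moment. On $\{Y^*>x_1\}$, we have $Y_{j+1}=Y^*$ for some $j<\tau$. Condition on $Y_{j+1}=x$. On $\{\tau>j,\,Y^*=x\}$, replacing every other step $Y_i$ by $Y_i\wedge x$ does not change $\tau$. Summing over $j$, we get
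$$E(f(\tau);Y^*>x_1)\le\int_{(x_1,\infty)}A(x)\,P(Y\in dx)<\infty .$$

\emph{Step 4: (i) implies (iii) for regular $g$.} Let $V(x)=Ee^{g(T_x)}$. Given $Y_1=x>0$, $\tau$ has the law of $1+T_x$. Chebyshev's association inequality and Wald's identity give
$$E(T_xe^{g(T_x)})\ge E(T_x)V(x)\ge xV(x)/m .$$
Thus $E(YV(Y);Y>0)<\infty$. Since $V$ is nondecreasing and $Y$ is unbounded above, $V$ is finite everywhere. So
$$H=\log(2V)+2K+2$$
is admissible, where $K$ is the constant in \eqref{reg}. By Lemma \ref{l4}, this $H$ satisfies the hypothesis of Lemma \ref{l2}. Hence $h(x)\le\kappa(x)x\le H(x)$ for large $x$, which proves (iii).
\end{proof}

We turn to the lemmas. In all four, $H$ is a fixed admissible function, and the meaning of ``large $x$'' may depend on $H$. Given $x$ and $0\le\lambda\le\kappa(x)$, write
$$\theta=-\Lambda_x(\lambda),\qquad v=-\Lambda_x'(\lambda),\qquad\delta=\frac1x+\min\{\lambda,\kappa(x)-\lambda\}.$$
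Let $Q$ be the law of the random walk with
\begin{equation}\label{Q}
dQ=e^{\lambda S_n+\theta n}\,d\bar P\quad\text{on }\sigma(Y_1,\dots,Y_n).
\end{equation}
Under $Q$ the steps are at most $x$ and have mean $-v$. Fix $z_0>0$ such that $\tilde Y=Y\vee(-z_0)$ has $E\tilde Y<-m/2$.

\begin{Lemma}\label{l1}
As $x\to\infty$, uniformly in $0\le\lambda\le\kappa(x)$,
$$\theta\to0,\qquad v\to m,\qquad E_Q\tilde Y\to E\tilde Y,\qquad\delta\,E_Q\big(|Y|(|Y|\wedge x)\big)\to0 .$$
In particular, for large $x$ and all such $\lambda$,
\begin{equation}\label{good}
\frac m2\le v\le2m,\qquad\frac{m\lambda}2\le\theta\le2m\lambda,\qquad E_Q\tilde Y\le-\frac m2,\qquad E_Q\tilde Y^2\le x .
\end{equation}
\end{Lemma}
\begin{proof}
Let $Z=Y\wedge x$, $\kappa=\kappa(x)$ and $\varepsilon=\min\{\lambda,\kappa-\lambda\}$. If $Y>0$, then $\kappa Z\le H(Z)\le H(Y)$. So $|Z|e^{\kappa Z^+}$ is bounded by an integrable variable that does not depend on $x$. Moreover $e^{\lambda Z}\le1+\kappa|Z|e^{\kappa Z^+}$, and
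$$\delta(|Z|\wedge x)e^{\lambda Z}\le(1+\varepsilon|Z|)e^{\lambda Z}\le e^{\varepsilon|Z|+\lambda Z}\le e^{\kappa Z^+}.$$
Since $\lambda\to0$ and $\delta\to0$, the four limits follow by dominated convergence along any sequence of pairs $(x,\lambda)$ with $x\to\infty$. For the last bound in \eqref{good}, use $\delta\ge1/x$ and the fact that $|\tilde Y|\le|Y|\wedge x$ under $Q$ when $x\ge z_0$.
\end{proof}

The next lemma shows that the optimal tilt lies in the range covered by Lemma \ref{l1}.

\begin{Lemma}\label{l2}
Suppose that $\min\{h(y),\kappa(y)y\}\le H(y)-2$ for all large $y$. Then $h(x)\le\kappa(x)x$ for all large $x$.
\end{Lemma}
\begin{proof}
Let $\kappa=\kappa(x)$, and choose $y\in(0,x]$ with $H(y)/y\le\kappa+1/x$. Then $2\le H(y)\le\kappa y+1$. So $y\ge1/\kappa$, and $y\to\infty$ as $x\to\infty$. Since $\kappa(y)\ge\kappa$, the hypothesis forces $h(y)\le\kappa y-1$.

Let $\lambda$ be a minimizer for $h(y)$, and put $\theta=-\Lambda_y(\lambda)$ and $\lambda'=\lambda+1/y$. Then
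$$\lambda'y+g^*(\theta)\le\kappa y .$$
In particular $\lambda'\le\kappa\le\kappa(y)$. Lemma \ref{l1} at level $y$ gives $\Lambda_y(\lambda')\le-\theta-m/(2y)$ and $\Lambda_y(\lambda')\to0$. On the other hand,
$$0\le e^{\Lambda_x(\lambda')}-e^{\Lambda_y(\lambda')}\le E(e^{\kappa(Y\wedge x)};Y>y)\le E(e^{H(Y)};Y>y)=o(1/y).$$
Hence $\Lambda_x(\lambda')\le-\theta$ for large $x$. As $g^*$ is nonnegative and nonincreasing,
\[h(x)\le\lambda'x+g^*(\theta)\le\frac xy\,[\lambda'y+g^*(\theta)]\le\kappa x .\qedhere\]
\end{proof}

\begin{Lemma}\label{l3}
For large $x$ and $0<\lambda\le\kappa(x)$, the sum \eqref{A} satisfies $A(x)\le Cxe^{\lambda x+g^*(\theta)}$, with $C$ independent of $x$ and $\lambda$.
\end{Lemma}
\begin{proof}
We first show that
\begin{equation}\label{e1}
E_QT_y\le\frac{2(y+z_0)}m\quad(y\ge0),\qquad E_Q\sum_{0\le j<\tau}(j+1+S_j)\le Cx .
\end{equation}
Let $\tilde S_n\ge S_n$, $\tilde T_y\ge T_y$ and $\tilde\tau\ge\tau$ correspond to the steps $Y_i\vee(-z_0)$. Since $\tilde S_{n\wedge\tilde T_y}\ge-y-z_0$, Wald's identity and \eqref{good} give $E_Q\tilde T_y\le2(y+z_0)/m$. Again by \eqref{good},
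$$0\le E_Q\tilde S^2_{n\wedge\tilde\tau}\le E_Q\sum_{j<n\wedge\tilde\tau}(x-m\tilde S_j).$$
So $E_Q\sum_{j<\tau}S_j\le E_Q\sum_{j<\tilde\tau}\tilde S_j\le Cx$. By the Markov property,
$$E_Q\sum_{j<\tau}(j+1)=E_Q\sum_{j<\tau}(\tau-j)\le\frac2mE_Q\sum_{j<\tau}(S_j+z_0)\le Cx .$$
This proves \eqref{e1}.

Next we show that, for all $y\ge0$,
\begin{equation}\label{e2}
\bar Ee^{\theta T_y}\le Ce^{\lambda y},\qquad\bar E(T_ye^{\theta T_y})\le C(y+z_0)e^{\lambda y}.
\end{equation}
We may assume $\lambda z_0\le1$. Let $\zeta(z)=\min\{e^{-\lambda z},e\}$. For $z\ge0$ we have $\zeta(z+Y)\ge e^{-\lambda(z+\tilde Y)}\ge e^{-\lambda z}(1-\lambda\tilde Y)$, and therefore
$$E_Q\zeta(z+Y)-\zeta(z)\ge\frac{m\lambda}2e^{-\lambda z}.$$
Summing along the path $y+S_n$ up to time $T_y$, and using $0\le\zeta\le e$, we get $E_Q\sum_{n<T_y}e^{-\lambda(y+S_n)}\le2e/(m\lambda)$. By \eqref{Q} and \eqref{good},
$$\bar Ee^{\theta T_y}=1+(e^\theta-1)\sum_{n\ge0}e^{\theta n}\bar P(T_y>n)=1+(e^\theta-1)E_Q\sum_{n<T_y}e^{-\lambda S_n}\le Ce^{\lambda y}.$$
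This bound and the Markov property give
$$\bar E(T_ye^{\theta T_y})=\sum_{n\ge0}\bar E(e^{\theta T_y};T_y>n)\le C\sum_{n\ge0}\bar E(e^{\theta n+\lambda(y+S_n)};T_y>n)=Ce^{\lambda y}E_QT_y ,$$
and \eqref{e2} follows from \eqref{e1}.

Finally, $f(n)\le e^{g^*(\theta)}ne^{\theta n}$. Apply \eqref{e2} with $y=S_j+x$, and then \eqref{Q} and \eqref{e1}:
\[A(x)\le Ce^{\lambda x+g^*(\theta)}E_Q\sum_{j<\tau}(j+1+S_j+x+z_0)\le Cxe^{\lambda x+g^*(\theta)}.\qedhere\]
\end{proof}

\begin{Lemma}\label{l4}
If $g$ satisfies \eqref{reg}, then for all large $x$,
$$Ee^{g(T_x)}\ge\tfrac12\exp\big(\min\{h(x),\kappa(x)x\}-2K\big).$$
\end{Lemma}
\begin{proof}
Let $\kappa=\kappa(x)$. We choose a tilt in $[0,\kappa]$ that is optimal for $\rho g$, for a suitable $\rho\le1$. For $0\le\lambda\le\kappa$ put
$$t=x/v,\qquad\rho=\theta/g'(t),\qquad J=\lambda x+\rho\gamma(t).$$
These are continuous in $\lambda$. We have $\rho=J=0$ at $\lambda=0$, and $J\ge\kappa x$ at $\lambda=\kappa$. Fix the smallest $\lambda$ at which $\rho=1$ or $J=\kappa x$. If $\rho=1$, then $J=\lambda x+g^*(\theta)\ge h(x)$. So in both cases
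\begin{equation}\label{J}
0\le\rho\le1,\qquad\min\{h(x),\kappa x\}\le J\le\kappa x .
\end{equation}
By \eqref{good} and \eqref{J}, $\rho tg'(t)=\theta t\le4\lambda x$ and $\rho\gamma(t)\le(\kappa-\lambda)x$. Thus $1+\rho d(t)\le4\delta x$. Put
$$u=\frac{x}{4\sqrt{1+\rho d(t)}} .$$
Then $u\le x/4$ and $x/u^2\le64\delta$. In particular $u\to\infty$.

Split each step into $Y_i1_{\{|Y_i|\le u\}}$ and $Y_i1_{\{|Y_i|>u\}}$, and center both parts under $Q$. Kolmogorov's inequality for the first part and Markov's inequality for the second give
$$Q\Big(\max_{n\le2t}|S_n+nv|>u\Big)\le\frac{8t}{u^2}E_Q\big(|Y|(|Y|\wedge u)\big)\le C\delta\,E_Q\big(|Y|(|Y|\wedge x)\big).$$
By Lemma \ref{l1}, this is at most $1/2$ for large $x$. On the complementary event, for large $x$,
$$|T_x-t|\le\frac uv+1\le\frac{2u}v=\frac t{2\sqrt{1+\rho d(t)}},$$
and so $\rho D(T_x,t)\le2K$ by \eqref{reg}.

Truncating the steps can only decrease $T_x$. Also $S_{T_x}<-x$, and $\rho g(s)-\theta s=\rho\gamma(t)-\rho D(s,t)$. Hence, by \eqref{Q},
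$$Ee^{g(T_x)}\ge\bar Ee^{\rho g(T_x)}=E_Qe^{\rho g(T_x)-\theta T_x-\lambda S_{T_x}}\ge e^JE_Qe^{-\rho D(T_x,t)}\ge\tfrac12e^{J-2K}.$$
Now use \eqref{J}.
\end{proof}

Theorem \ref{t2} is now proved. For many weights, $h$ can be replaced by a function of finitely many cumulants. Suppose that $r\ge1$ is an integer and $E|Y|^{r+1}<\infty$. Let $\chi_1=-m$, $\chi_2=\sigma^2,\dots$ be the cumulants of $Y$, and put $\Pi(\lambda)=\sum_{j=1}^r\chi_j\lambda^j/j!$. Choose $\lambda_0>0$ so that $\Pi$ is convex and $\Pi'\le-m/2$ on $[0,\lambda_0]$, and let
$$h_r(x)=\inf_{0\le\lambda\le\lambda_0}\,\sup_{t\ge0}\,[g(t)+\lambda x+t\Pi(\lambda)].$$
In particular, $h_1(x)=g(x/m)$ for large $x$.

\begin{Pro}\label{p2}
Let $g\in\mathcal G$.

(1) If $tg'(t)$ is bounded, then $h(x)=g(x)+O(1)$.

(2) Suppose that $E|Y|^{r+1}<\infty$ and that, as $t\to\infty$,
$$g(t)/\log t\to\infty,\qquad\limsup tg'(t)/g(t)<1,\qquad tg'(t)^{r+1}=O(1).$$
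Then condition (iii) is equivalent to $E(Ye^{h_r(Y)};Y>0)<\infty$.
\end{Pro}
\begin{proof}
Let $m_x=-E(Y\wedge x)$, so that $m_x\downarrow m$. Jensen's inequality gives $\Lambda_x(\lambda)\ge-m_x\lambda$. Taking $t=x/m_x$ in \eqref{h}, we get
\begin{equation}\label{jen}
h(x)\ge g(x/m_x)\ge(m/m_x)g(x/m).
\end{equation}

(1) Here $g(t)\le g(x)+C\log^+(t/x)$ for all $t,x>0$. So the first inequality in \eqref{jen} gives the lower bound. By dominated convergence, $x\Lambda_x(1/x)\to-m$. Thus $h(x)\le1+g^*(m/(2x))\le g(x)+C$ for large $x$.

(2) Convexity gives $\Pi(\lambda)\ge-m\lambda$ on $[0,\lambda_0]$, so $h_r(x)\ge g(x/m)$. In view of \eqref{jen} and $g(t)/\log t\to\infty$, each of the two conditions implies
\begin{equation}\label{rough}
E\big((Y^+)^pe^{(1-\eta)g(Y^+/m)}\big)<\infty\qquad\text{for all }p>0,\ 0<\eta<1 .
\end{equation}
We assume \eqref{rough} and prove $h=h_r+O(1)$.

Fix $\eta>0$ with $\limsup tg'(t)/g(t)<1-\eta$, and let $\bar\lambda=(1-\eta)g(x/m)/x$. Then $\bar\lambda\to0$, and $\bar\lambda z\le(1-\eta)g(z/m)$ for $0\le z\le x$. By \eqref{rough}, uniformly on $[0,\bar\lambda]$, we have $\Lambda_x\to0$, $\Lambda_x'\to-m$ and $\Lambda_x^{(r+1)}=O(1)$. The first $r$ moments of $Y\wedge x$ differ from those of $Y$ by $O(1/x)$. Taylor's formula therefore gives
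\begin{equation}\label{tay}
\Lambda_x(\lambda)=\Pi(\lambda)+O(\lambda^{r+1}+1/x),\qquad0\le\lambda\le\bar\lambda .
\end{equation}

Let $\Xi_1=\Lambda_x$, $\Xi_2=\Pi$ and $\Phi_i(\lambda,t)=g(t)+\lambda x+t\Xi_i(\lambda)$. On $[0,\bar\lambda]$ we have $-x/\Xi_i'(\lambda)=(1+o(1))x/m$. The function $\Xi_i(\lambda)+g'(-x/\Xi_i'(\lambda))$ is positive at $0$. By the choice of $\eta$, it is negative at $\bar\lambda$ for large $x$. Let $\lambda_i\in(0,\bar\lambda)$ be a zero, and let $t_i=-x/\Xi_i'(\lambda_i)$. Then
$$t_i=(1+o(1))x/m,\qquad\lambda_i\le Cg'(t_i)=O(x^{-1/(r+1)}).$$
The point $(\lambda_i,t_i)$ is stationary for the convex-concave function $\Phi_i$, so it is a saddle point. The two saddle values are $h(x)$ and $h_r(x)$. The saddle inequalities give
\begin{equation}\label{sad}
(\Phi_1-\Phi_2)(\lambda_1,t_2)\le\Phi_1(\lambda_1,t_1)-\Phi_2(\lambda_2,t_2)\le(\Phi_1-\Phi_2)(\lambda_2,t_1).
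\end{equation}
Both ends are $O(1)$ by \eqref{tay}.
\end{proof}

We now make the criterion explicit for stretched exponential weights. Let $0<\beta<1$, and let $r$ be the largest integer strictly less than $1/(1-\beta)$. The map
$$\lambda\mapsto\varepsilon=-\beta^{-1}\Pi(\lambda)(-\Pi'(\lambda))^{\beta-1}$$
has an analytic inverse $\lambda(\varepsilon)$ near $0$. Define $b_1,b_2,\dots$ by
\begin{equation}\label{B}
B(\varepsilon)=\int_0^\varepsilon\big(-\Pi'(\lambda(s))\big)^{-\beta}ds=\sum_{j\ge1}b_j\varepsilon^j .
\end{equation}
Since $\lambda(\varepsilon)=\beta m^{-\beta}\varepsilon+O(\varepsilon^2)$, we find
$$b_1=m^{-\beta},\qquad b_2=\frac{\beta^2\sigma^2}{2m^{2\beta+1}}\quad(\text{if }r\ge2).$$

\begin{C}\label{c2}
Let $c>0$ and $\alpha\in\mathbb R$, let $\beta$ and $r$ be as above, and suppose that $E|Y|^{r+1}<\infty$. Then $E(\tau^\alpha e^{c\tau^\beta})<\infty$ if and only if
$$E\Big(Y^\alpha\exp\Big\{\sum_{j=1}^rb_jc^jY^{1-j(1-\beta)}\Big\};Y>1\Big)<\infty .$$
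\end{C}
\begin{proof}
Choose $g\in\mathcal G$ that equals $ct^\beta+(\alpha-1)\log t$ plus a constant for large $t$. It is regular, and Proposition \ref{p2}(2) applies. Put $\varepsilon=cx^{\beta-1}$, $\lambda=\lambda(\varepsilon)$ and $u=-1/\Pi'(\lambda)$. For large $x$, $(\lambda,xu)$ is a saddle point of $ct^\beta+\lambda x+t\Pi(\lambda)$, with value $x[\varepsilon u^\beta+\lambda+u\Pi(\lambda)]$. The bracket vanishes at $\varepsilon=0$, and by stationarity its derivative in $\varepsilon$ is $u^\beta$. So the value is $xB(\varepsilon)$. Comparing saddle values as in \eqref{sad}, we obtain
$$h_r(x)=xB(cx^{\beta-1})+(\alpha-1)\log x+O(1).$$
Since $(r+1)(1-\beta)\ge1$, the terms of \eqref{B} with $j>r$ contribute $O(1)$. Now apply Theorem \ref{t2}.
\end{proof}

The choice $c=m^\beta$, $\alpha=0$ bears on the removal of $\varepsilon$ discussed in \cite[\S3]{FP}. If $\beta\le1/2$ and $EY^2<\infty$, then $Ee^{(m\tau)^\beta}<\infty$ if and only if $Ee^{(Y^+)^\beta}<\infty$. If $\beta>1/2$, the ``if'' part is false because $b_2>0$. Any integer-valued $Y\ge-1$ with negative mean and $P(Y=k)\asymp k^{-2}e^{-k^\beta}$ for large $k$ is a counterexample.

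\section{The returning speed in the null recurrent repair shop model}
We return to the chain of \S1 and suppose that $\mu=1$. As in \cite{ZZW}, let $\psi(u)=G(1-u)-(1-u)$. Its derivative $\psi'(u)=1-G'(1-u)$ is increasing and concave, and $\psi'(0)=0$. Hence
\begin{equation}\label{psi}
\tfrac12u\psi'(u)\le\psi(u)\le u\psi'(u)\le u .
\end{equation}
The estimate $1-Es^\tau\asymp\psi^{-1}(1-s)$ of \cite[Theorem 3.1]{ZZW} handles concave weights. To drop concavity, we estimate derivatives of every order of a closely related generating function. For $j\ge2$ and $0<u<1$ let
$$M_j(u)=\frac{u^jG^{(j)}(1-u)}{\psi(u)} .$$

\begin{T}\label{t3}
Suppose that $\mu=1$. Let $w:[1,\infty)\to(0,\infty)$ be nondecreasing with $w(2t)\le2^qw(t)$ for all $t\ge1$, and let $p\ge2$ be an integer with $p>q$. Then $Ew(\tau)<\infty$ if and only if
$$\int_0^{1/2}w\Big(\frac1{\psi(u)}\Big)\big[M_p(u)+M_2(u)^{p-1}\big]\,du<\infty .$$
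\end{T}
\begin{proof}
Let $N$ be the number of $i\le\tau$ with $\xi_i=0$. Then $1\le N\le\tau$. By the binomial tail bound, $P(\tau=n,N\le a_0n/2)$ decays exponentially in $n$. Since $w$ is doubling, $Ew(\tau)<\infty$ if and only if $Ew(N)<\infty$.

Let $F_0(s)=Es^N$. If $\xi_1=0$, then $N=1$. Given $\xi_1=k\ge1$, $N$ is a sum of $k$ independent copies of $N$. So, with $u=1-F_0(s)$,
\begin{equation}\label{leaf}
F_0(s)=G(F_0(s))-a_0(1-s),\qquad\text{that is,}\qquad\psi(u)=a_0(1-s).
\end{equation}

Write $(n)_p=n(n-1)\cdots(n-p+1)$. For $n\ge p$,
$$\int_0^1w\Big(\frac1{1-s}\Big)(1-s)^{p-1}(n)_ps^{n-p}\,ds\asymp w(n).$$
For the lower bound, integrate over $1-s\le1/n$. For the upper bound, use $w(1/(1-s))\le2^qw(n)[1+(n(1-s))^{-q}]$ and evaluate the beta integrals, which converge because $p>q$. Therefore $Ew(N)<\infty$ if and only if
\begin{equation}\label{int}
\int_0^1w\Big(\frac1{1-s}\Big)(1-s)^{p-1}F_0^{(p)}(s)\,ds<\infty .
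\end{equation}

Put $f_j=\psi(u)^jF_0^{(j)}(s)/u$. We claim that
\begin{equation}\label{fp}
f_p\asymp M_p+M_2^{p-1},\qquad0<u\le1/2 .
\end{equation}
By \eqref{leaf}, $F_0'(s)=a_0/\psi'(u)$, so $f_1\asymp1$ by \eqref{psi}. For $j\ge2$, Fa\`a di Bruno's formula applied to \eqref{leaf} gives
\begin{equation}\label{faa}
\frac{u\psi'(u)}{\psi(u)}f_j=\sum_\pi M_{|\pi|}\prod_{I\in\pi}f_{|I|},
\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,j\}$ into at least two blocks. All terms are nonnegative. Hence $M_p\le Cf_p$ and $M_2f_{j-1}\le Cf_j$, which gives the lower bound in \eqref{fp}.

For the upper bound let $\Delta=M_2+M_p^{1/(p-1)}$. Since $M_2\ge uG''(1/2)$ and $G''(1/2)>0$, we have $u\le C\Delta$. For $2\le j\le p$ write
$$M_j=\psi(u)^{-1}\sum_ka_k(k)_ju^j(1-u)^{k-j}.$$
The terms with $k\le\max\{\Delta/u,2p\}$ have $ku\le C\Delta$, so they contribute at most $C\Delta^{j-2}M_2$. The other terms have $(k)_j\le(k)_p(k/2)^{j-p}$ and $ku>\Delta$, so they contribute at most $C\Delta^{j-p}M_p$. Thus $M_j\le C\Delta^{j-1}$. Induction in \eqref{faa} now gives $f_j\le C\Delta^{j-1}$ for $j\le p$, and \eqref{fp} follows.

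Finally, change the variable in \eqref{int} from $s$ to $u$. By \eqref{leaf} and \eqref{psi},
$$(1-s)^pF_0^{(p)}(s)=a_0^{-p}uf_p,\qquad\frac{|ds|}{1-s}\asymp\frac{du}u,\qquad w\Big(\frac1{1-s}\Big)\asymp w\Big(\frac1{\psi(u)}\Big).$$
Together with \eqref{fp}, this proves the theorem.
\end{proof}

Every nonnegative increasing concave $w$ on $[0,\infty)$ is covered: apply the theorem to $1+w$ with $q=1$ and $p=2$.

\section{The returning speed in the positive recurrent repair shop model}
Suppose now that $\mu<1$. We use the change of measure of \cite[\S4]{ZZW}. For $z>0$ with $G(z)<\infty$, let $P^{(z)}$ be the law of the chain with arrival probabilities $a_kz^k/G(z)$. On $\{\tau=n\}$ we have $\xi_1+\dots+\xi_n=n-1$. So for every $f\ge0$,
\begin{equation}\label{tilt}
E\big((z/G(z))^\tau f(\tau)\big)=zE^{(z)}(f(\tau);\tau<\infty).
\end{equation}
If \eqref{sub} fails, then by \cite[Theorem 5.1]{ZZW} there is $z>1$ with $G(z)=zG'(z)$, and $E(s^\tau)$ has radius of convergence $z/G(z)$. The chain is null recurrent under $P^{(z)}$, so Theorem \ref{t3} decides the finiteness of \eqref{tilt} for nondecreasing doubling weights.

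From now on assume \eqref{sub}. Let $R_1=R/G(R)$, $\hat a_k=a_kR^k/G(R)$ and $m=1-RG'(R)/G(R)>0$. For $g\in\mathcal G$ and $k\ge2$ put
$$G_k(s)=\sum_{j\ge0}\hat a_js^{j\wedge k},\qquad W_k=\inf_{s\ge1}\,\sup_{t\ge0}\ e^{g(t)}s^{k-1-t}G_k(s)^t .$$

\begin{T}\label{t4}
Suppose that $\mu<1$ and that \eqref{sub} holds. Let $g\in\mathcal G$. If
$$\sum_{k\ge2}ka_kR^kW_k<\infty,$$
then $E(R_1^\tau\tau e^{g(\tau)})<\infty$. If $g$ is regular, the converse also holds.
\end{T}
\begin{proof}
Under $P^{(R)}$ the variables $Y_n=\xi_n-1$ have mean $-m$, and $P^{(R)}(Y_1>0)>0$. Since $X_n=1+S_n$ for $1\le n\le\tau$, the returning time is the ladder epoch of \S2. With $s=e^\lambda$ we have $e^{\Lambda_{k-1}(\lambda)}=G_k(s)/s$, so $W_k=e^{h(k-1)}$. The result follows from Theorem \ref{t2} and \eqref{tilt}.
\end{proof}

\begin{C}\label{c4}
Suppose that $\mu<1$ and that \eqref{sub} holds.

(1) If $g\in\mathcal G$ and $tg'(t)$ is bounded, then \eqref{old} holds for $f(n)=ne^{g(n)}$.

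(2) Let $c>0$, $\alpha\in\mathbb R$ and $0<\beta<1$, and let $r$ be the largest integer strictly less than $1/(1-\beta)$. Then $E(R_1^\tau\tau^\alpha e^{c\tau^\beta})<\infty$ if and only if $\sum k^{r+1}\hat a_k<\infty$ and
$$\sum_{k\ge1}a_kR^kk^\alpha\exp\Big\{\sum_{j=1}^rb_jc^jk^{1-j(1-\beta)}\Big\}<\infty .$$
Here the $b_j$ are given by \eqref{B} for the law $P(Y=k-1)=\hat a_k$.
\end{C}
\begin{proof}
Part (1) follows from Theorem \ref{t4} and Proposition \ref{p2}(1). In (2), the condition $\sum k^{r+1}\hat a_k<\infty$ is necessary because $\tau\ge\xi_1$. When it holds, apply \eqref{tilt} and Corollary \ref{c2}. In both parts, replacing $k-1$ by $k$ changes the terms by bounded factors.
\end{proof}

Part (1) recovers the criteria of \cite[Theorem 5.3]{ZZW}. For the weight $n^\alpha w(n)$, with $\alpha\ge1$ and $w\not\equiv0$ nonnegative, increasing and concave, put $g_0(t)=(\alpha-1)\log(1+t)+\log(1+w(t))$ and $g(t)=\int_0^1[g_0(t+s)-g_0(s)]\,ds$. If $g_0$ is unbounded, part (1) applies to $g$. If it is bounded, both sides of \eqref{old} are finite.

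\begin{Example}\label{ex}
Let $I$ be any infinite set of integers that are at least $k_0\ge3$. Put
$$a_k=\exp\big(-k^{2/3}-\tfrac29k^{1/3}\big)\quad(k\in I),\qquad a_k=0\quad(k\ge3,\ k\notin I).$$
If $k_0$ is large, then for each $\sigma^2\in[\frac25,\frac35]$ there are positive $a_0,a_1,a_2$ that make $\{a_k\}$ a probability law with mean $\frac12$ and variance $\sigma^2$. Indeed, as $k_0\to\infty$ the solution of the three linear equations tends to
$$a_0=\tfrac38+\tfrac{\sigma^2}2,\qquad a_1=\tfrac34-\sigma^2,\qquad a_2=\tfrac{\sigma^2}2-\tfrac18 .$$
Here $R=1$ and $m=\frac12$. Take $\alpha=0$, $\beta=\frac23$ and $c=2^{-2/3}$ in Corollary \ref{c4}, so that $r=2$. The series becomes $\sum_ka_k\exp(k^{2/3}+\frac49\sigma^2k^{1/3})$, and hence
$$Ee^{(\tau/2)^{2/3}}<\infty\quad\Longleftrightarrow\quad\sigma^2<\tfrac12 .$$
All these chains have the same mean and the same $a_k$ for $k\ge3$. So no criterion that depends only on $\mu$ and the tail of $\{a_k\}$ can decide this moment. If $I$ consists of powers of $2$, the law is not long-tailed, and the explicit heavy-tail asymptotics of \cite{DS} do not apply.
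\end{Example}

\end{document}
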